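# A Second-Order Efron–Stein Inequality for the Eigenvalues of a Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare each eigenvalue of a Hermitian matrix-valued function of independent random variables with the same eigenvalue of the Gaussian matrix that has the same mean and covariance. The error depends on three parameters computed from first and second differences of the function. It is small when every input has small influence and the second differences interact weakly with the first. This extends the universality principle for independent sums to nonlinear functions. We apply it to matrices whose entries have summable dependence. We also find the limiting spectrum, outliers included, of every vertex-indexed graph matrix with a 2-connected shape and bounded inputs.

## 1. Introduction

The matrix Efron–Stein inequalities of Paulin, Mackey, and Tropp [PMT16] control a random Hermitian matrix $H(Z_1,\dots,Z_n)$ through the changes caused by resampling one independent input. They apply to very general functions. In dimension $d$, however, they bound $\|H-\mathbb EH\|$ with a factor $\sqrt{\log d}$, and they do not locate the eigenvalues.

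For independent sums, a precise theory is now available. Brailovskaya and van Handel [BvH24] proved that a sum of small independent matrices has nearly the same spectrum as the Gaussian matrix with the same mean and covariance. The Gaussian spectrum can often be computed by free probability [BBvH23]. The universality proof relies on the additive structure.

This paper establishes a universality principle for general functions of independent variables. The main result, Theorem 3.2, compares every eigenvalue of $H$ with its Gaussian counterpart. Its parameters are a variance $\sigma^2$ of Efron–Stein type, a maximal influence $R$, and an interaction $\beta$ between first and second differences. The error is negligible on the scale $\sigma$ when
$$
R\ll \sigma/\log^3 d\qquad\text{and}\qquad \beta\ll\sigma^2/\log^2 d .
$$
No symmetry, polynomial structure, or condition on the mean is required. The condition on $\beta$ cannot be dropped (Remark 5.4).

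We give two consequences. Corollary 4.1 treats matrices whose entries have summable first- and second-order dependence on the inputs. Theorem 5.1 treats graph matrices with a 2-connected shape and bounded inputs, where an entry can depend on all of the inputs. Their normalized norm converges to $2$ or to $\kappa/\sqrt{\kappa-1}$, according to whether an explicit parameter $\kappa$ of the shape is at most $2$ or exceeds $2$.

**Remark 1.1 (Prior Work).** For $d=1$, our theorem is a normal approximation of the kind developed by Chatterjee [Cha08, Cha09] and by Lachièze-Rey and Peccati [LP17]. For matrices, the closest result is [BvH24]. See [Tro26a, Tro26b] for other comparison theorems for independent sums, and [VWS23] for sums along Markov chains. General nonlinear matrix inequalities such as [HT21, RT23, BLNvH25] bound the norm up to constant or logarithmic factors. Spectral universality has been studied for particular nonlinear classes, including kernel matrices [KNH24] and matrices with nonlinear correlated entries [BDM26].

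### 1.1. Technical Approach

We interpolate between $H$ and the Gaussian matrix, as in [BvH24], and apply a kernel identity twice. The first application replaces the covariance of $H$ by a random tensor built from first differences. The second controls the fluctuations of that tensor by second differences.

The errors involve derivatives of a test function. To avoid powers of $d$, we need a smooth substitute for the $k$th eigenvalue whose derivatives have a special noncommutative form. We use the Fermi level, which plays the role that the soft maximum plays in [CCK13].

## 2. Notation and Preliminaries

We write $\mathbb H^d$ for the $d\times d$ Hermitian matrices and $\lambda_1\ge\dots\ge\lambda_d$ for their eigenvalues. The spectral norm is $\|\cdot\|$, and a *contraction* is a complex matrix of norm at most one. The $L^p$ norm of a scalar random variable is $\|\cdot\|_p$. For a finite family of matrices,
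$$
\|(A_i)_i\|_{\rm rc}:=\max\Big\{\Big\|\sum_i A_iA_i^*\Big\|,\ \Big\|\sum_i A_i^*A_i\Big\|\Big\}^{1/2}.
$$
The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

We use the logistic function $f(x):=1/(1+e^{-x})$. It is analytic for $|\operatorname{Im}z|<\pi$, and $f'(z)=1/(4\cosh^2(z/2))$. Hence
$$
f'(x)\ge \tfrac14e^{-|x|}\quad(x\in\mathbb R),\qquad |f'(z)|\le Ce^{-|\operatorname{Re}z|}\quad(|\operatorname{Im}z|\le2). \tag{2.1}
$$

## 3. A Second-Order Efron–Stein Inequality

### 3.1. Setup

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates. Let $H=H(Z)\in\mathbb H^d$ be a measurable function of $Z$ with $\mathbb E\|H\|^2<\infty$. Its *Gaussian model* $G$ is the Gaussian element of the real vector space $\mathbb H^d$ with the same mean and covariance as $H$. Let $Z'$ and $Z''$ be independent copies of $Z$.

**Definition 3.1 (Differences).** A *recombination* is a vector $U$ with $U_j\in\{Z_j,Z_j',Z_j''\}$, where the copy used in each coordinate is chosen deterministically. A *direction* is a pair $(S,S')$ of recombinations. It defines the operators
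$$
\delta_jF(u):=F(u_1,\dots,S'_j,\dots,u_n)-F(u_1,\dots,S_j,\dots,u_n).
$$
In particular, $\delta_j=0$ when $S$ and $S'$ use the same copy in coordinate $j$.

Recombinations are a device from [LP17]. Given two directions, with operators $\delta$ and $\partial$, and two recombinations $U,U'$, set
$$
D_j:=\delta_jH(U'),\qquad \Xi_{ij}:=\partial_i\delta_jH(U)\ \ (i\ne j),\qquad \Xi_{jj}:=0 .
$$
Fix $p$. Let $\sigma,R,\beta$ be the least numbers such that, for all choices of directions and recombinations,
$$
\begin{aligned}
&\big\|\,\|(D_j)_j\|_{\rm rc}\big\|_p\le\sigma, &&\big\|\,\|(\Xi_{ij})_{i,j}\|_{\rm rc}\big\|_p\le\sigma,\\
&\big\|\max_j\|D_j\|\,\big\|_p\le R, &&\big\|\max_i\|(\Xi_{ij})_j\|_{\rm rc}\big\|_p\le R,
\end{aligned}
\tag{3.1}
$$
$$
\Big\|\sup_{\|M\|\le1}\Big\|\Big(\sum_j\Xi_{ij}MD_j\Big)_i\Big\|_{\rm rc}\Big\|_p\le\beta. \tag{3.2}
$$

For the direction $(Z,Z')$ and $U'=Z$, the matrix $\frac12\mathbb E[\sum_jD_j^2\mid Z]$ is the variance proxy of [PMT16]. The parameter $\beta$ measures how much the random covariance map $M\mapsto\sum_jD_jMD_j$ moves when an input is resampled. Adding a deterministic matrix to $H$ changes none of the parameters.

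### 3.2. Comparison of Eigenvalues

**Theorem 3.2 (Second-Order Matrix Efron–Stein).** *In the setting of Section 3.1, let $p\ge\max\{8,\log d\}$, and define*
$$
\varepsilon:=C\big[(\sigma\beta)^{1/3}p^{2/3}+(\sigma^3R)^{1/4}p^{3/4}+Rp\big].
$$
*For every $k\in\{1,\dots,d\}$ and $x\in\mathbb R$,*
$$
\mathbb P\{\lambda_k(H)\ge x+\varepsilon\}\le\mathbb P\{\lambda_k(G)\ge x\}+e^{-p}.
$$
*The same inequality holds with $H$ and $G$ exchanged.*

The proof appears in Section 8.

**Corollary 3.3 (Location of the Spectrum).** *Under the same hypotheses, let $\sigma_*^2:=\sup_{\|u\|=1}\operatorname{Var}\langle u,Hu\rangle$. Then*
$$
\mathbb P\Big\{\max_k|\lambda_k(H)-\mathbb E\lambda_k(G)|>\varepsilon+\sigma_*\sqrt{2p}\Big\}\le4d\,e^{-p}.
$$

*Proof.* By Weyl's inequality, $\lambda_k(G)$ is a $\sigma_*$-Lipschitz function of a standard Gaussian vector. Each of its tails beyond distance $\sigma_*\sqrt{2p}$ from the mean therefore has probability at most $e^{-p}$. Apply Theorem 3.2 to both tails and sum over $k$. ∎

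**Remark 3.4 (Independent Sums).** For an independent sum, $\Xi=0$ and $\beta=0$. The last term of (8.4) is then absent, and the proof gives $\varepsilon=C[(\sigma^2R)^{1/3}p^{2/3}+Rp]$. This has the form of the Hausdorff-distance bound in [BvH24].

## 4. Example: Matrices with Dependent Entries

Let $H=A_0+d^{-1/2}(h_{ab}(Z))_{a,b}$ be Hermitian, with $A_0$ deterministic. Let $\theta_{ab}(j,j)$ be the $L^{2p}$ norm of the change in $h_{ab}$ when $Z_j$ is resampled. This is the physical dependence coefficient of Wu [Wu05]. For $i\ne j$, let $\theta_{ab}(i,j)$ be the $L^{2p}$ norm of the mixed second difference when $Z_i$ and $Z_j$ are resampled.

**Corollary 4.1 (Summable Dependence).** *Let $\max\{8,\log d\}\le p\le d$. Assume that*
$$
\sum_{i,j}\theta_{ab}(i,j)\le\Theta\ \text{ for all }a,b,\qquad \sum_{a,b,j}\theta_{ab}(i,j)\le\Theta\ \text{ for all }i.
$$
*With probability at least $1-4de^{-p}$,*
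$$
\max_k|\lambda_k(H)-\mathbb E\lambda_k(G)|\le C\,\Theta\,p^{3/4}d^{-1/8}.
$$

*Proof.* In this proof only, put $\Xi_{jj}:=D_j$. Define
$$
r_{ia}:=\sum_{j,b}|\Xi_{ij}(a,b)|,\qquad x:=\max_i\sum_ar_{ia},\qquad y:=\max_a\sum_ir_{ia}.
$$
Let $x'$ be the analog of $x$ for the transposed array $(\Xi_{ji})$.

By Minkowski's inequality, the $L^{2p}$ norms of the sums $\sum_ar_{ia}$ are each at most $\Theta d^{-1/2}$, and they add up to at most $\Theta d^{3/2}$. Bounding the maximum by an $\ell^{2p}$ sum and using $d^{1/p}\le e$, we obtain
$$
\|x\|_{2p},\ \|x'\|_{2p}\le C\Theta d^{-1/2},\qquad\text{and similarly}\qquad \|y\|_{2p}\le C\Theta d^{1/2}.
$$
We have $\sum_j\|\Xi_{ij}\|\le x$, and the absolute row sums of $\sum_{i,j}\Xi_{ij}^2$ are at most $xy$. Thus $R\le C\Theta d^{-1/2}$ and $\sigma\le C\Theta$.

Next, let $\Gamma_i:=\sum_{j\ne i}\Xi_{ij}MD_j$ for a contraction $M$. For a unit vector $u$,
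$$
\|\Gamma_i^*u\|\le x\sum_ar_{ia}|u_a|,\qquad \|\Gamma_iu\|\le\sum_j\|\Xi_{ij}\|\,\|D_ju\| .
$$
The Schur test bounds the $\ell^2$ norms of these two sequences by $x\sqrt{xy}$ and $\sqrt{xx'}\sqrt{xy}$. Hence $\beta\le C\Theta^2d^{-1/2}$.

Finally, the scalar Efron–Stein inequality and Cauchy–Schwarz give
$$
\operatorname{Var}\langle u,Hu\rangle\le d^{-1}\sum_j\Big(\sum_{a,b}|u_a||u_b|\theta_{ab}(j,j)\Big)^2\le\Theta^2/d .
$$
Apply Corollary 3.3. ∎

For example, take $h_{ab}=g(\sum_{m\in\mathbb Z^2}c_mZ_{(a,b)+m})$ for $a\le b$, with uniformly bounded inputs and a finite sum. Then $\Theta$ depends only on $\sum|c_m|$ and on bounds for the inputs, $g'$, and $g''$.

Related results for correlated entries appear in [EKS19, BDM26]. Corollary 4.1 needs no stationarity, no metric on the index set, and no lower bound on the covariance.

## 5. Application: Graph Matrices

Graph matrices are the building blocks of many average-case lower bounds for semidefinite programs. Their norms are known up to logarithmic factors [AMP16], and finer results have been obtained for particular shapes [CP20, HKPX23].

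Let $W_j$, indexed by the pairs $j\subset\{1,\dots,d\}$, be independent real variables with mean zero, variance one, and $|W_j|\le K$. Fix a graph $\alpha$, called the *shape*, on $q\ge3$ vertices. Fix a real symmetric $q\times q$ matrix $B$ that has zero diagonal and Frobenius norm one and is invariant under $\operatorname{Aut}\alpha$. Define
$$
X:=\frac1{\sqrt{|\operatorname{Aut}\alpha|\,d^{\,q-1}}}\sum_{\varphi}\Big(\prod_{e\in E(\alpha)}W_{\varphi(e)}\Big)\sum_{u,v}B_{uv}\,\mathbf E_{\varphi(u)\varphi(v)}. \tag{5.1}
$$
Here $\varphi$ ranges over the injections from $V(\alpha)$ to $\{1,\dots,d\}$, and $\mathbf E_{ab}$ is a matrix unit. Up to scaling, this includes the symmetrization of every graph matrix with one row vertex and a different column vertex. Put $\kappa:=\|B\mathbf 1\|^2$.

**Theorem 5.1 (Spectrum of a Graph Matrix).** *Assume that $\alpha$ is 2-connected. There are constants $c,C>0$, depending only on $\alpha$, with the following properties.*

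1. *Let $A_0\in\mathbb H^d$ be deterministic, and let $G$ be the Gaussian model of $X$. For $d\ge q$, with probability at least $1-4d^{-7}$,*
$$
\max_k|\lambda_k(A_0+X)-\mathbb E\lambda_k(A_0+G)|\le(2K\log d)^Cd^{-1/8}.
$$

2. *Let $d\to\infty$ with $K\le d^c$. In probability, $\lambda_2(X),\dots,\lambda_{d-1}(X)$ approach the corresponding quantiles of the semicircle law on $[-2,2]$ uniformly, and*
$$
\lambda_1(X),\ -\lambda_d(X)\ \longrightarrow\ \begin{cases}2,&\kappa\le2,\\ \kappa/\sqrt{\kappa-1},&\kappa>2.\end{cases}
$$

When $\alpha$ is the complete graph, $X_{ab}$ is a signed count of the $q$-cliques through $ab$, and $\kappa=q-1$. So the triangle matrix has no outliers, while the 4-clique matrix has outliers at $\pm3/\sqrt2$. Outliers produced by a similar low-rank mechanism occur in neural network kernels [BP22].

### 5.1. Setup

In the rest of this section, $p=8\log d$, constants depend on $\alpha$, and $\lesssim$ hides a factor $(Kp)^C$. We use a variant of the norm bound in [AMP16], proved in Appendix C.

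**Lemma 5.2 (Coarse Norm Bound).** *Let $F$ be a graph on a vertex set $V$ of bounded size, and let $\mathsf L,\mathsf R\subset V$. Let $\xi_{e,j}$, for $e\in E(F)$ and pairs $j$, be centered variables bounded by $CK^2$. Assume that the families $(\xi_{e,j})_e$ are independent for different $j$. Let $|a_\varphi|\le1$ be deterministic, and set*
$$
N:=\sum_{\varphi\text{ injective}}a_\varphi\prod_{e}\xi_{e,\varphi(e)}\ \mathbf E_{\varphi|_{\mathsf L},\,\varphi|_{\mathsf R}} .
$$
*Let $\mathsf S$ be a smallest vertex set meeting every path from $\mathsf L$ to $\mathsf R$, including one-vertex paths. Let $\mathsf I$ be the set of isolated vertices outside $\mathsf L\cup\mathsf R$. Then*
$$
\big\|\,\|N\|\,\big\|_p\lesssim d^{(|V|-|\mathsf S|+|\mathsf I|)/2}.
$$

The matrix $X$ is multilinear in the inputs. A difference in coordinate $j$ is therefore a partial derivative times the scalar $S_j'-S_j$, which is bounded by $2K$. A derivative deletes a marked edge of $\alpha$ and fixes its image. By the triangle inequality, we may treat each choice of marked edges, and each ordered pair of *roots* $(u,v)$ in (5.1), separately.

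### 5.2. The Variance and the Influence

For $\sigma$, delete the one or two marked edges. Take $\mathsf L=\{u\}$, and let $\mathsf R$ consist of $v$ and the ends of the marked edges. The matrix $N$ then lists the derivatives in a row. We have $\mathsf I=\emptyset$, and $|\mathsf S|\ge1$ because $\alpha$ is connected. Exchanging $u$ and $v$ gives the column version. Including the normalization in (5.1), we get $\sigma\lesssim1$.

For $R$, also add the ends of the first marked edge to $\mathsf L$. Now $N$ is block diagonal in the image of that edge, and $|\mathsf S|\ge2$. Hence $R\lesssim d^{-1/2}$.

### 5.3. The Interaction

The $(a,a')$ entry of $\sum_j\Xi_{ij}MD_j$ has the form $\sum_{b,b'}M_{bb'}\,T(a,b,b',a',i)$, after we discard the bounded scalar attached to $i$. The array $T$ is $O(d^{-(q-1)})$ times a sum over two embedded copies $\alpha_1,\alpha_2$ of $\alpha$:

- The roots $u_1,v_1,u_2,v_2$ are sent to $a,b,b',a'$.
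- A marked edge $e_1$ of $\alpha_1$ is sent to $i$.
- A second marked edge of $\alpha_1$ and a marked edge of $\alpha_2$ are both sent to $j$.

Group the terms by the way the copies overlap. Each group is a sum over injections of a glued vertex set $V=V_1\cup V_2$. The set $\mathsf T=V_1\cap V_2$ of *shared* vertices has at least two elements. Call the other vertices *private*.

Each edge carries a bounded function of the three copies of one input. Split that function into its mean and its centered part, and delete the edge when the mean is selected. This produces boundedly many arrays of the type in Lemma 5.2. In each, the graph $F$ contains every edge with a private end, except possibly $e_1$, because these edges carry a single centered factor.

For a unit vector $x$ and a contraction $M$, the tensor $x\otimes M$ has Euclidean norm at most $\sqrt d$. The two quantities in the row–column norm (3.2) are therefore at most $\sqrt d$ times the norms of the arrangements of $T$ with
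$$
(\mathsf L,\mathsf R)=(\{u_1,v_1,u_2\},\{v_2\}\cup e_1)\quad\text{or}\quad(\{v_1,u_2,v_2\},\{u_1\}\cup e_1).
$$

**Lemma 5.3.** *In both cases, $|V|-|\mathsf S|+|\mathsf I|\le2q-4$.*

*Proof.* A private vertex either keeps an edge or is an end of $e_1$, so $\mathsf I\subset\mathsf T$. Put $\mathsf T'=\mathsf T\setminus\mathsf I$. Since $|V|=2q-|\mathsf T|$, we must show that $|\mathsf T'|+|\mathsf S|\ge4$.

The set $\mathsf T'$ contains each shared vertex that lies in $\mathsf L\cup\mathsf R$ or has a private neighbor in one of the copies. If there are no private vertices, it contains the roots. Otherwise, 2-connectivity shows that the private vertices of $\alpha_1$ have at least two shared neighbors. So $|\mathsf T'|\ge2$, and we may assume that $|\mathsf S|\le1$.

Split $V\setminus\mathsf S$ into two *sides*, containing $\mathsf L\setminus\mathsf S$ and $\mathsf R\setminus\mathsf S$ respectively, with no edge of $F$ between them. Both ends of $e_1$ are in $\mathsf R$, so no edge with a private end joins the sides. We claim that, for a side $\mathsf X$ and a copy $\alpha_m$,
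$$
|\mathsf T'\cap\mathsf X|+|\mathsf S\cap V_m|\ge2 \tag{5.2}
$$
in each of the following situations.

(i) *$\mathsf X$ contains a private vertex of $\alpha_m$.* The set of all such vertices misses $\mathsf T$. By 2-connectivity it has at least two neighbors outside itself in $\alpha_m$, and they lie in $(\mathsf T'\cap\mathsf X)\cup(\mathsf S\cap V_m)$.

(ii) *$\mathsf X\cup\mathsf S$ contains two vertices of $V_m\cap(\mathsf L\cup\mathsf R)$.* Either (i) applies, or both vertices are counted in (5.2).

Now $\mathsf L$ contains both roots of one copy, and $\mathsf R$ contains both ends of $e_1$. By (ii), each side contains at least $2-|\mathsf S|$ vertices of $\mathsf T'$. This settles the case $\mathsf S=\emptyset$.

Suppose that $\mathsf S=\{s\}$. If $s$ is shared, then $s\in\mathsf T'$ by minimality of $\mathsf S$, so $|\mathsf T'|\ge3$. If $s$ is private to one copy, then the other copy avoids $\mathsf S$. It also has a private vertex, since the copies have equal size. By (i), some side contains two vertices of $\mathsf T'$, and again $|\mathsf T'|\ge3$. ∎

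Lemmas 5.2 and 5.3 yield $\beta\lesssim d^{1/2}\cdot d^{-(q-1)}\cdot d^{\,q-2}=d^{-1/2}$.

### 5.4. The Gaussian Model

Two monomials in (5.1) are uncorrelated unless their injections differ by an automorphism. Counting injections shows that the covariance of two entries above the diagonal is
$$
s_0=\frac{1+O(1/d)}{d},\qquad s_1=\frac{\kappa-1+O(1/d)}{d^2},\qquad s_2=O(d^{-3}),
$$
according to whether the index pairs are equal, adjacent, or disjoint.

This covariance has three orthogonal invariant subspaces: the constant arrays, the arrays $y_a+y_b$ with $\sum y_a=0$, and the arrays with zero row sums. It acts on them by the scalars
$$
\begin{aligned}
s_0+2(d-2)s_1+\tbinom{d-2}2s_2&=O(1/d),\\
s_0+(d-4)s_1-(d-3)s_2&=(\kappa+o(1))/d,\\
s_0-2s_1+s_2&=(1+o(1))/d .
\end{aligned}
$$
In particular, $\sigma_*^2=O(1/d)$. Corollary 3.3 now gives part 1.

For part 2, it remains to analyze $G$, since each $\lambda_k(G)$ concentrates about its mean on the scale $\sigma_*$. Let $\Gamma$ be a GOE matrix with off-diagonal variance $1/d$. We realize $G$ by deleting the diagonal of $\Gamma$ and rescaling its three components.

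Put $e=\mathbf 1/\sqrt d$ and $\zeta=(I-ee^{\top})\Gamma e$. The diagonal and the constant component have norm $o(1)$. Taking row sums shows that the second component is $\zeta e^\top+e\zeta^\top+o(1)$ in norm. Therefore
$$
G=\Gamma+(\sqrt\kappa-1)(\zeta e^\top+e\zeta^\top)+o(1).
$$
By rotation invariance, up to an error $o(1)$ in norm, $G$ is orthogonally equivalent to
$$
\begin{bmatrix}0&\sqrt\kappa\,\zeta^\top\\ \sqrt\kappa\,\zeta&\Gamma'\end{bmatrix},
$$
where $\Gamma'$ is a GOE matrix of size $d-1$ and $\zeta\sim N(0,I/d)$ is independent of it.

The spectrum of $\Gamma'$ obeys the semicircle law, and $\|\Gamma'\|\to2$ [AGZ10, Ch. 2]. Interlacing gives the claim for $\lambda_2,\dots,\lambda_{d-1}$. An eigenvalue $z>\|\Gamma'\|$ solves $z=\kappa\,\zeta^\top(z-\Gamma')^{-1}\zeta$. The right side decreases in $z$ and converges to $\kappa(z-\sqrt{z^2-4})/2$ for each $z>2$. The limiting equation has a root $z>2$ exactly when $\kappa>2$, and that root is $\kappa/\sqrt{\kappa-1}$. The lower edge is symmetric. ∎

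**Remark 5.4 (The Interaction Is Needed).** Let $\alpha$ be a path with three vertices, let $B$ be supported on its ends, and let the $W_j$ be random signs. Section 5.2 still gives $\sigma\lesssim1$ and $R\lesssim d^{-1/2}$. But $X$ is the off-diagonal part of $W^2/d$, where $W$ is the Wigner matrix of the inputs. Its spectrum fills $[-1,3]$, whereas the spectrum of its Gaussian model fills $[-2,2]$.

## 6. A Kernel Identity for Covariances

We turn to the proof of Theorem 3.2. For $J\subset\{1,\dots,n\}$, let $z^J$ be the vector $z$ with the coordinates in $J$ replaced by those of $Z'$. Choose $J$ at random as follows: draw $t$ uniformly from $[0,1]$, and then include each index independently with probability $t$.

The next identity is [Cha08, Lem. 2.3]. Its second factor plays the role of the coupling kernel in [PMT16].

**Lemma 6.1 (Kernel Identity).** *Let $F_1,F_2$ be real functions of $Z$. Assume that both are square integrable, or that $F_1$ is bounded and $F_2$ is integrable. Then*
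$$
\operatorname{Cov}(F_1,F_2)=\frac12\sum_j\mathbb E\big[(F_1(Z^{\{j\}})-F_1(Z))\,(F_2(Z^{J\cup\{j\}})-F_2(Z^{J\setminus\{j\}}))\big].
$$

*Proof.* As a function of $t$, the quantity $\mathbb E[F_1(Z)F_2(Z^J)\mid t]$ moves from $\mathbb E[F_1F_2]$ to $\mathbb EF_1\,\mathbb EF_2$. Its derivative is
$$
\sum_j\mathbb E\big[F_1(Z)(F_2(Z^{J\cup\{j\}})-F_2(Z^{J\setminus\{j\}}))\mid t\big].
$$
Exchanging $Z_j$ and $Z_j'$ reverses the sign of the difference and turns $F_1(Z)$ into $F_1(Z^{\{j\}})$. Average the two expressions and integrate over $t$. ∎

By bilinearity, the identity extends to any pairing of finite-dimensional vectors.

## 7. Words and Smoothed Eigenvalues

A *word* in the *letters* $A_1,\dots,A_m$ is an expression
$$
\langle v,\,A_{\pi(1)}M_1A_{\pi(2)}\cdots M_{m-1}A_{\pi(m)}u\rangle,
$$
where $\pi$ is a permutation, $\|u\|,\|v\|\le1$, and the $M_l$ are contractions. We need two deterministic facts about words. They are proved in Appendices A and B.

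**Lemma 7.1 (Word Inequalities).** *Fix $s,r,b\ge0$. Call a Hermitian family $(P_i)$ admissible if $\|(P_i)_i\|_{\rm rc}\le s$ and $\max_i\|P_i\|\le r$. Call a Hermitian array $(\Xi_{ij})$ admissible if $\|(\Xi_{ij})_{i,j}\|_{\rm rc}\le s$ and $\max_i\|(\Xi_{ij})_j\|_{\rm rc}\le r$. Substitute admissible letters into a fixed word, sum over their indices, and let $\Sigma$ be the absolute value of the result.*

(a) *If there are $m\ge2$ letters, all indexed by $i$, then $\Sigma\le s^2r^{m-2}$.*

(b) *If the letters are $\Xi_{ij}$, $\Xi'_{ij}$, and $m$ copies of $P_i$, then $\Sigma\le s^2r^m$.*

(c) *Let the letters be $\Xi_{ij}$, $Q_j$, and $m$ copies of $P_i$. Assume that $(\sum_j\Xi_{ij}MQ_j)_i$ and $(\sum_i\Xi_{ij}MP_i)_j$ have row–column norm at most $b$ for every contraction $M$. Then $\Sigma\le sb$ when $m=1$, and $\Sigma\le(s^3+sb)r^{m-1}$ when $m\ge2$.*

For $\eta>0$ and $k\in\{1,\dots,d\}$, the *Fermi level* $\mu(Y)$ of $Y\in\mathbb H^d$ is the unique real solution of
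$$
\sum_if\big((\lambda_i(Y)-\mu)/\eta\big)=k-\tfrac12 .
$$
Set $\Phi_x(Y):=f((\mu(Y)-x)/\eta)$ and $w_x(Y):=f'((\mu(Y)-x)/\eta)$.

**Lemma 7.2 (Smoothed Eigenvalue).** *We have $|\mu(Y)-\lambda_k(Y)|\le\eta\log(2d)$. At every $Y$, the Taylor series of $\Phi_x$ represents it on the ball of radius $c\eta$. For $m\ge1$, the form $\mathrm D^m\Phi_x(Y)[A_1,\dots,A_m]$ is a linear combination of words, and the absolute values of the coefficients sum to at most*
$$
C\,m!\,(c\eta)^{-m}\,w_x(Y).
$$

The bound contains no factor of $d$. Moreover, $w_x=-\eta\,\partial\Phi_x/\partial x$, so errors proportional to $w_x$ can be absorbed by moving the threshold $x$.

## 8. Proof of Theorem 3.2

We may assume that the parameters are finite. We may also assume that $R>0$, since otherwise $H$ is constant.

### 8.1. Interpolation

Take $G$ independent of all other variables, and define
$$
Y=Y_\tau:=\mathbb EH+\sqrt\tau\,(H-\mathbb EH)+\sqrt{1-\tau}\,(G-\mathbb EH).
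$$
Write $\Phi=\Phi_x$, and let $\mathcal C:=\mathbb E(H-\mathbb EH)^{\otimes2}$. Each derivative of $\Phi$ is bounded, by Lemma 7.2. Gaussian integration by parts gives, for $0<\tau<1$,
$$
\frac{d}{d\tau}\mathbb E\Phi(Y)=\frac1{2\sqrt\tau}\,\mathbb E\,\mathrm D\Phi(Y)[H-\mathbb EH]-\frac12\,\mathbb E\,\mathrm D^2\Phi(Y)[\mathcal C]. \tag{8.1}
$$

### 8.2. Two Applications of the Kernel Identity

For fixed $Z'$ and $J$, define functions of $z$ by
$$
\begin{gathered}
D_j(z):=H(z^{\{j\}})-H(z),\qquad K_j(z):=H(z^{J\cup\{j\}})-H(z^{J\setminus\{j\}}),\\
\mathcal T(z):=\frac12\sum_jD_j(z)\otimes K_j(z).
\end{gathered}
$$
Omitted arguments are equal to $Z$. Lemma 6.1 shows that $\mathbb E\mathcal T=\mathcal C$. Applied conditionally on $G$, it also gives
$$
\mathbb E\,\mathrm D\Phi(Y)[H-\mathbb EH]=\sqrt\tau\,\mathbb E\,\mathrm D^2\Phi(Y)[\mathcal T]+\tfrac12\mathbb EI_1,
$$
where
$$
I_1:=\sum_j\Big(\mathrm D\Phi(Y+\sqrt\tau D_j)[K_j]-\mathrm D\Phi(Y)[K_j]-\sqrt\tau\,\mathrm D^2\Phi(Y)[D_j,K_j]\Big).
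$$

The matrix $Y$ does not depend on $(Z',J)$. Hence $\mathbb E\,\mathrm D^2\Phi(Y)[\mathcal T-\mathcal C]$ is the average, over $(G,Z',J)$, of a covariance in the variable $Z$. Apply Lemma 6.1 to this covariance, using the copy $Z''$ and an independent copy $J'$ of $J$.

Let $U$ agree with $Z''$ on $J'$ and with $Z$ elsewhere. Let $\partial$ have direction $(Z,Z'')$, and put $P_i:=\partial_iH(Z)$. We obtain $\mathbb E\,\mathrm D^2\Phi(Y)[\mathcal T-\mathcal C]=\frac12\mathbb EI_2$, where
$$
I_2:=\sum_i\big(\mathrm D^2\Phi(Y+\sqrt\tau P_i)-\mathrm D^2\Phi(Y)\big)[\partial_i\mathcal T(U)].
$$
Equation (8.1) becomes
$$
\frac{d}{d\tau}\mathbb E\Phi(Y)=\frac14\,\mathbb E\big[\tau^{-1/2}I_1+I_2\big]. \tag{8.2}
$$

### 8.3. Differences of the Kernel Tensor

Condition on $(J,J')$, so that $U$ and $U^J$ are recombinations. Let $\delta,\delta',\delta''$ have directions $(U,Z')$, $(Z,Z')$, and $(Z'',Z')$. For $i\neq j$, define
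$$
\begin{aligned}
Q_j&:=\delta_jH(U), & \Xi_{ij}&:=\partial_i\delta_jH(U),\\
Q'_j&:=\delta_jH(U^J), & \Xi'_{ij}&:=\mathbf 1_{\{i\notin J\}}\,\partial_i\delta_jH(U^J).
\end{aligned}
$$
The product rule for differences yields
$$
\begin{aligned}
2\,\partial_i\mathcal T(U)={}&\sum_{j\ne i}\big(\Xi_{ij}\otimes Q_j'+Q_j\otimes\Xi'_{ij}\pm\Xi_{ij}\otimes\Xi'_{ij}\big)\\
&+\delta''_iH(U)\otimes\delta''_iH(U^J)-\delta'_iH(U)\otimes\delta'_iH(U^J).
\end{aligned}
\tag{8.3}
$$
The sign is negative exactly when $i\in J'$.

All of these families, as well as $D_j$, $K_j$, and $P_i$, are differences in the sense of Definition 3.1. The indicator in $\Xi'$ corresponds to replacing $Z_i''$ by $Z_i$ in the direction of $\partial$ for $i\in J$.

Each of $\Xi$ and $\Xi'$ has the same direction in $j$ as $Q$ and $Q'$. Wherever it is nonzero, it also has the same direction in $i$ as $P$. Thus (3.2) controls both contractions in Lemma 7.1(c); for the contraction over $i$, we exchange the two directions.

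Let $s,r,b$ be the least random numbers for which all these families satisfy the hypotheses of Lemma 7.1. Only a bounded number of families occur. Therefore
$$
\|s\|_p\le C\sigma,\qquad\|r\|_p\le CR,\qquad\|b\|_p\le C\beta,
$$
both conditionally on $(J,J')$ and unconditionally.

### 8.4. Bounding the Errors

Define
$$
\mathcal E:=\frac{sb+s^2r}{\eta^3}+\frac{s^3r}{\eta^4}. \tag{8.4}
$$
We claim that, with $c$ as in Lemma 7.2,
$$
|\tau^{-1/2}I_1|+|I_2|\le\begin{cases}C\,\mathcal E\,w_x(Y)&\text{if }r\le c\eta/2,\\ C\,d^2\,\mathcal E&\text{always.}\end{cases} \tag{8.5}
$$

Suppose first that $r\le c\eta/2$, and expand in Taylor series at $Y$. The words supplied by Lemma 7.2 depend on $Y$ but not on $i$ or $j$. Lemma 7.1(a) gives
$$
|I_1|\le C\,w_x(Y)\sum_{m\ge2}\tau^{m/2}(m+1)\frac{s^2r^{m-1}}{(c\eta)^{m+1}} .
$$
Applying all three parts of Lemma 7.1 to (8.3), we get
$$
|I_2|\le C\,w_x(Y)\sum_{m\ge1}(m+2)^2\,\frac{s^2r^m+sb\,r^{m-1}+s^3r^{m-1}\mathbf 1_{\{m\ge2\}}}{(c\eta)^{m+2}} .
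$$
Summing these series proves the first case.

For the second case, Lemma 7.2 bounds the norm of the multilinear form $\mathrm D^m\Phi$ by $C\eta^{-m}$ for $m\le4$, at every point. We also use $\sum_i\|A_i\|^2\le\sum_i\operatorname{tr}A_i^2\le d\,\|(A_i)\|_{\rm rc}^2$ for Hermitian families.

Taylor's theorem then bounds $\tau^{-1/2}|I_1|$ by $Cds^2r/\eta^3$. The same bound holds for the contributions to $I_2$ of $\Xi\otimes\Xi'$ and of the second line of (8.3).

For the remaining two terms of (8.3), expand $\mathrm D^2\Phi$ to first order. The linear part is at most $Csb/\eta^3$ by Lemma 7.1(c). For the term $\Xi\otimes Q'$, the remainder is at most
$$
C\eta^{-4}\sum_i\|P_i\|^2\sum_j\|\Xi_{ij}\|\,\|Q'_j\|\le Cd^2s^3r/\eta^4 .
$$
The term $Q\otimes\Xi'$ is handled in the same way. This proves (8.5).

### 8.5. Solving the Differential Inequality

By Markov's inequality, there is an absolute constant $\Lambda$ such that the event
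$$
\mathcal G:=\{s\le\Lambda\sigma,\ r\le\Lambda R,\ b\le\Lambda\beta\}
$$
has probability at least $1-e^{-10p}$. Choose
$$
\eta:=C_1\big[(\sigma\beta/p)^{1/3}+(\sigma^3R/p)^{1/4}+R\big].
$$
Since $\sigma^2R=(\sigma^3R)^{2/3}R^{1/3}$, each term of (8.4), evaluated at $(\sigma,R,\beta)$, is at most $p/C_1^3$ when $C_1\ge1$.

Take the absolute constant $C_1$ large. Then $r\le c\eta/2$ and $C\mathcal E\le p$ on $\mathcal G$, where $C$ is the constant in (8.5). Hölder's inequality and $p\ge8$ also give $\|C\mathcal E\|_2\le p$. Using the first case of (8.5) on $\mathcal G$ and the second on its complement, we find
$$
\Big|\frac{d}{d\tau}\mathbb E\Phi_x(Y_\tau)\Big|\le p\,\mathbb Ew_x(Y_\tau)+d^2p\,e^{-5p}\le p\,\mathbb Ew_x(Y_\tau)+e^{-2p}.
$$

Because $\partial\Phi_x/\partial x=-w_x/\eta$, the derivative of $\tau\mapsto\mathbb E\Phi_{x+p\eta\tau}(Y_\tau)$ is at most $e^{-2p}$. Integrating,
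$$
\mathbb E\Phi_{x+p\eta}(H)\le\mathbb E\Phi_x(G)+e^{-2p}.
$$
Traversing the interpolation backward gives the same inequality with $H$ and $G$ exchanged.

Finally, put $\gamma=(2p+\log 2d)\eta$. By Lemma 7.2,
$$
\mathbf 1_{\{\lambda_k\ge x+\gamma\}}-e^{-2p}\le\Phi_x\le\mathbf 1_{\{\lambda_k\ge x-\gamma\}}+e^{-2p}.
$$
Since $2\gamma+p\eta\le8p\eta$ and $3e^{-2p}\le e^{-p}$, the theorem follows with $\varepsilon=8p\eta$. ∎

## 9. Complements

The criterion in Theorem 3.2 is sufficient for universality, and we do not claim that it is necessary or that its exponents are optimal. In particular, (3.2) tests every contraction $M$, while the proof encounters only contractions built from the interpolating matrix.

Lemma 5.3 uses the fact that the two shapes have equally many vertices. Sums of graph matrices of different sizes are therefore not covered. It would be useful to treat them by a version of the theorem with higher-order differences.

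## Appendix A. The Word Inequalities

*Proof of Lemma 7.1.* For (a), apply Cauchy–Schwarz to the first and last letters, and bound the others by $r$.

For the other parts, consider a string of letters and contractions applied to a vector of norm at most one. Call the square root of the sum, over $i$ and $j$, of its squared norms the *size* of the string. We have two estimates.

- A string with one $\Xi$ and $l\ge0$ letters $P$ has size at most $sr^l$. If $\Xi$ acts first, sum over both indices there. Otherwise, sum over $j$ at $\Xi$, which costs $r$, and then over $i$ at the letter that acts first, which costs $s$.
- A string with one $Q$ and $l\ge1$ letters $P$ has size at most $s^2r^{l-1}$. Bound all letters $P$ except the first to act by $r$, and then sum over the two remaining letters from the outside in.

For (b), cut the word between $\Xi$ and $\Xi'$ and apply Cauchy–Schwarz.

For (c), suppose that $\Xi$ and $Q$ are adjacent and occupy one end of the word. Sum over $j$ first. Cauchy–Schwarz in $i$ then gives $sb\,r^{m-1}$. The order $QM\Xi$ is covered by taking adjoints.

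In every other arrangement, we can cut between $\Xi$ and $Q$ so that at least one $P$ lies on the side of $Q$. The two size estimates give $s^3r^{m-1}$.

When $m=1$, the only arrangements not covered by the first argument are $\Xi,P,Q$ and its reverse. For these, sum over $i$ first and apply Cauchy–Schwarz in $j$ to obtain $sb$. ∎

## Appendix B. The Smoothed Eigenvalue

*Proof of Lemma 7.2.* At $\mu=\lambda_k+\eta\log2d$, the defining sum is at most $k-1+d/(1+2d)<k-\frac12$. At $\mu=\lambda_k-\eta\log 2d$, it is at least $k-k/(1+2d)>k-\frac12$. This proves the first claim. For the rest, scale and translate so that $\eta=1$ and $\mu(Y)=0$.

**Step 1: An algebra of power series.** Let $P$ be a complex homogeneous polynomial of degree $m\geq1$ on $\mathbb H^d$. Write $P(A)$ as a linear combination of words whose letters all equal $A$; this is possible using matrix units. Let $[P]$ be the infimum of the sum of the absolute values of the coefficients. For constants, $[P]=|P|$.

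We have $|P(A)|\le[P]\,\|A\|^m$. A product of two words is a word, with a rank-one contraction at the junction. Hence the series $F=\sum_mP_m$ with
$$
\|F\|_{(\rho)}:=\sum_m\rho^m[P_m]<\infty
$$
form a commutative Banach algebra of functions on $\{\|A\|\le\rho\}$.

**Step 2: The counting function.** Let $N(A):=\operatorname{tr}f(Y+A)-\operatorname{tr}f(Y)$ and $\Delta:=\operatorname{tr}f'(Y)$. We claim that
$$
\|N\|_{(1/4)}\le C\Delta. \tag{B.1}
$$

Order the eigenpairs $(y_j,e_j)$ of $Y$ so that $|y_1|\le\dots\le|y_d|$. Let $Y_j$ and $A_j$ denote compressions to the span of $e_j,\dots,e_d$. Let $\gamma_j$ be the boundary of the complex 1-neighborhood of $\{t\in\mathbb R:|y_j|\le|t|\le|y_d|\}$. By (2.1),
$$
\int_{\gamma_j}|f'(z)|\,|dz|\le Cf'(y_j).
$$

For $z\in\gamma_j$, let $M_z$ be $(z-Y_{j+1})^{-1}$, extended by zero. It is a contraction. For $\|A\|\le1/4$, the Schur complement formula gives
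$$
\frac{\det(z-Y_j-A_j)}{\det(z-Y_{j+1}-A_{j+1})}=(z-y_j)(1-g_z(A)),
$$
where
$$
g_z(A):=\frac1{z-y_j}\sum_{m\ge0}\langle e_j,A(M_zA)^me_j\rangle .
$$
We have $\|g_z\|_{(1/4)}\le1/3$, so $\|\log(1-g_z)\|_{(1/4)}\le1/2$.

The contour encloses the eigenvalues of both perturbed compressions. The argument principle and integration by parts yield
$$
\operatorname{tr}f(Y_j+A_j)-\operatorname{tr}f(Y_{j+1}+A_{j+1})=f(y_j)-\frac1{2\pi i}\oint_{\gamma_j}f'(z)\log(1-g_z(A))\,dz .
$$
Summing over $j$ proves (B.1).

**Step 3: Solving for the level.** Write $N=\sum_{m\ge1}N_m$. Then $[N_m]\le C4^m\Delta$. Also $N_1(A)=\operatorname{tr}(f'(Y)A)$, so $[N_1]\le\Delta$ and $N_1(I)=\Delta$.

Let $\nu$ and $\nu'$ be series of norm at most $2\rho$. Expanding each word in $A-\nu I$ shows that
$$
\|N_m(A-\nu I)\|_{(\rho)}\le[N_m](3\rho)^m,
$$
$$
\|N_m(A-\nu I)-N_m(A-\nu'I)\|_{(\rho)}\le[N_m]\,m(3\rho)^{m-1}\|\nu-\nu'\|_{(\rho)}.
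$$
For a small absolute constant $\rho=c\le1/12$, the map
$$
\nu\longmapsto\Delta^{-1}\Big(N_1(A)+\sum_{m\ge2}N_m(A-\nu I)\Big)
$$
is therefore a strict contraction of the set of real-valued series with $\nu(0)=0$ and $\|\nu\|_{(c)}\le2c$ into itself. Its fixed point satisfies $N(A-\nu(A)I)=0$. By uniqueness of the Fermi level, $\mu(Y+A)=\nu(A)$ for $\|A\|\le c$.

**Step 4: The test function.** By (2.1) and Cauchy's estimate on a disc of radius two, $|f^{(m)}(-x)|/m!\le C2^{-m}f'(-x)$ for $m\ge1$. Since $\|\nu\|_{(c)}\le1$,
$$
\|\Phi_x(Y+\cdot)-\Phi_x(Y)\|_{(c)}=\|f(\nu-x)-f(-x)\|_{(c)}\le Cw_x(Y).
$$
The $m$th derivative of a word with $m$ equal letters is a sum of $m!$ words. This completes the proof. ∎

## Appendix C. The Coarse Norm Bound

*Proof of Lemma 5.2.* We follow [AMP16]. Color $\{1,\dots,d\}$ independently and uniformly by the elements of $V$. The matrix $N$ is $|V|^{|V|}$ times the average, over colorings, of the sum restricted to maps that send each vertex to its own color. It suffices to bound one such restricted sum, which we again call $N$.

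Let $m=\lceil p\rceil$. The expansion of $\mathbb E\operatorname{tr}(NN^*)^m$ runs over cyclic sequences of $2m$ maps, in which consecutive maps agree alternately on $\mathsf R$ and on $\mathsf L$. A term vanishes unless every image edge occurs at least twice. By the coloring, all occurrences of an image edge come from the same edge of $F$.

Menger's theorem provides $|\mathsf S|$ vertex-disjoint paths from $\mathsf L$ to $\mathsf R$. We count the distinct values in a nonvanishing term.

- The images of a path with $l$ vertices form a connected graph with at most $m(l-1)$ edges. They therefore contain at most $m(l-1)+1$ vertices.
- A vertex off these paths and outside $\mathsf I$ takes each of its values at least twice, so it takes at most $m$ values.
- A vertex of $\mathsf I$ takes at most $2m$ values.

There are thus at most $m(|V|-|\mathsf S|+|\mathsf I|)+|\mathsf S|$ distinct values. The number of equality patterns is at most $(2m|V|)^{2m|V|}$, and each term is at most $(CK^2)^{2m|E(F)|}$. Take the $2m$th root and use $m\ge\log d$. ∎
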